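\documentclass[a4paper]{amsart}

\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\d}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title[Width and Barron norm]{Polynomial equivalence of width and Barron norm for two-layer ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Barron's theorem turns a bound on the weights of a two-layer neural network into a bound on its width which does not depend on the dimension. We prove a converse with polynomial bounds for ReLU activation. If the data distribution is log-concave, a network with $m$ neurons and arbitrary weights which approximates a bounded function can be replaced, at a cost of $\delta$ in the $L^2$-error, by one whose Barron norm with respect to normalized neurons is at most $(m/\delta)^C$. The exponent is an absolute constant. The analogous statement holds with the usual Barron norm for the uniform approximation of Lipschitz functions on convex bodies.

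Furthermore, for isotropic log-concave data, every network of width $m$ and unit $L^2$-norm coincides with a network of the same width and polynomially bounded weights outside a set of small probability. For networks without biases and Gaussian data we find the sharp exponent: up to logarithms and powers of the accuracy, the width required by a target function is the square of the required Barron norm.
\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $\sigma(z)=\max\{z,0\}$. By a {\em two-layer network of width $m$} we mean a function on $\R^d$ of the form
\begin{equation}\label{eq network}
g(x)=\ell_0(x)+\sum_{i=1}^m a_i\,\sigma\big(\ell_i(x)\big),\qquad \ell_i(x)=w_i^Tx+b_i,
\end{equation}
and we write $\F_m$ for the set of these functions. The affine term is a convenience and can be traded for two more neurons. There are two common ways of measuring the size of $g$. One is the width. The other is the {\em path-norm}
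\[
[\ell_0]+\sum_{i=1}^m|a_i|\,[\ell_i],\qquad\text{where}\quad [\ell_i]=\sqrt{|w_i|^2+b_i^2}.
\]

It has been known since the work of Barron \cite{barron} that the second quantity controls the first. Given a data distribution $\P$, we define the {\em normalized Barron norm} of a finite network $h$ as
\[
\|h\|_{\V(\P)}=\inf\Big\{\sum_i\|a_i\,\sigma(\ell_i)\|_{L^2(\P)}\;:\;h=\sum_i a_i\,\sigma(\ell_i)\quad\P\text{-a.e.}\Big\}.
\]
This is a weighted variation norm in the sense of \cite{dnps}. If $\P$ has mean zero and identity covariance, it is at most twice the path-norm. The best errors which can be achieved with a given width and with a given norm,
\[
E_m(f)=\inf_{g\in\F_m}\|f-g\|_{L^2(\P)},\qquad D_B(f)=\inf_{\|h\|_{\V(\P)}\leq B}\|f-h\|_{L^2(\P)},
\]
are related by the Maurey--Barron--Jones inequality \cite[Lemma 1]{barron}
\begin{equation}\label{eq direct}
E_m(f)\leq D_B(f)+\frac B{\sqrt m}.
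\end{equation}

The dimension does not appear in \eqref{eq direct}. For this reason, the space of limits of networks with bounded path-norm, known as Barron space, has become the standard model for functions which two-layer networks approximate well \cite{bach,emw}. E and Wojtowytsch \cite{ew} showed that the singular set of a Barron function is contained in countably many proper affine subspaces, so that for instance the distance from a sphere is not a Barron function. They proposed this as a step towards deciding which functions can be approximated by two-layer networks without the curse of dimensionality.

Such a program requires a converse to \eqref{eq direct}. The inverse approximation theorems in \cite{emw} and \cite[Theorem 3.7]{ew} assume that the weights are bounded, and the width gives no control over the weights. Neurons with large coefficients may nearly cancel, the set $\F_m$ is not closed, and weights do diverge along minimizing sequences \cite{prv}. It is thus conceivable that a narrow network with enormous weights approximates a function which is far from every Barron function of moderate norm.

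The same difficulty is familiar from depth separation. Lower bounds which are based on the correlation with single neurons assume at most exponentially large weights \cite{daniely,srv}. Lower bounds without this assumption use particular targets or distributions, such as the heavy-tailed ones in \cite{es,vjob}. The closest general result known to us is due to Vardi and Shamir \cite{vs}, who reduce arbitrary weights to polynomial size by increasing the depth from $k$ to $3k+3$. A two-layer network becomes a nine-layer network in this way, and no information about Barron norms is obtained. For recent inverse theorems which depend on the geometry of the hidden parameters or on coefficient budgets, see \cite{lmx}.

In this article, we prove the converse of \eqref{eq direct} with polynomial bounds. For every log-concave distribution $\P$ in any dimension and every $f$ with $\|f\|_{L^4(\P)}\leq1$, we show that
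\begin{equation}\label{eq converse}
D_B(f)\leq E_m(f)+\delta\qquad\text{for}\quad B=(m/\delta)^C,
\end{equation}
where $C$ is an absolute constant (Theorem \ref{theorem main}). This covers all Gaussians and the uniform distributions on all convex bodies, and $f$ need not have any smoothness. In particular, a family of functions can be approximated with polynomially many neurons {\em if and only if} it can be approximated with polynomial normalized Barron norm.

There are two versions for the usual path-norm. If $\P$ is also isotropic, then every $g\in\F_m$ of unit $L^2$-norm agrees with probability $1-\delta$ with a network of the {\em same width} and path-norm at most $(m/\delta)^C$ (Theorem \ref{theorem rounding}). For Lipschitz functions on a convex body, the analogue of \eqref{eq converse} holds in the uniform norm (Theorem \ref{theorem uniform}). We make no attempt to optimize $C$ in these results. For networks without biases, Gaussian data and homogeneous targets with one derivative in $L^2$, a different argument gives
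\[
B=C\,\sqrt m\;\delta^{-5}\log^4(m/\delta),
\]
where the power of $m$ is optimal (Theorem \ref{theorem homogeneous}). In this setting, random sampling of neurons is nearly optimal for each individual target.

The starting point is the observation in \cite[Lemma 5.7]{ew} that the jump of the derivative at a point sees only the neurons whose hyperplanes pass through that point. We prove a quantitative version for a cluster of nearby hyperplanes. The individual weights in a cluster cannot be bounded, but the affine function by which the cluster changes the network can, with the correct scaling in the size of the cluster. That colliding neurons produce an affine function times the indicator of a half-space was used by Dereich and Kassing \cite{dk} to study the existence of optimal networks. Nearby neurons are also merged across scales in the learning algorithm of \cite{cdgkm}, where a bound on the weights is given in advance.

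The article is organized in the following way. Section \ref{section clusters} contains the estimate for a single cluster on a ball. In Section \ref{section structure}, we deduce a structure theorem for networks of bounded $L^2$-norm, from which the inverse approximation theorems of Section \ref{section inverse} follow. Section \ref{section homogeneous} treats networks without biases and can be read independently. Applications to lower bounds and greedy training are given in Section \ref{section applications}.

\subsection{Notation and background}
The letters $C,c$ denote positive absolute constants whose values may change, also in exponents. We always assume that $m\geq2$ and $0<\delta<1$, so that constant factors can be absorbed into $m^C$. We abbreviate $\|\cdot\|_p=\|\cdot\|_{L^p(\P)}$. For an affine function $q$, the Euclidean norm of the coefficients is $[q]$, while $|q|$ is the pointwise absolute value. Thus $|q(x)|\leq[q]\,(1+|x|)$.

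A probability measure is {\em log-concave} if it has a log-concave density on an affine subspace, and {\em isotropic} if it has mean zero and identity covariance. In the isotropic case $\|q\|_2=[q]$. Log-concavity is preserved by affine maps and by conditioning on convex sets. We use four standard facts.
\begin{enumerate}
\item[(F1)] If $\P$ is log-concave and $q$ is affine with $\|q\|_2>0$, then $\P\big(|q|\leq t\|q\|_2\big)\leq Ct$ for $t>0$ \cite{cw}.
\item[(F2)] An isotropic log-concave density in dimension at most four is bounded by $Ce^{-c|x|}$ \cite{ks}.
\item[(F3)] An isotropic log-concave density $\rho$ on $\R^d$ satisfies $\rho(y)\geq e^{-Cd}\sup\rho$ for $|y|\leq1/9$ \cite[Theorem 5.14]{lv}.
\item[(F4)] A log-concave density on $\R$ with distribution function $F$ and standard deviation $s$ is bounded from below by $c\,\min\{F,1-F\}/s$ \cite{bobkov}.
\end{enumerate}

\section{Clusters of neurons}\label{section clusters}

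In this section, $g$ is a network as in \eqref{eq network} with $[\ell_i]=1$ for $i\geq1$. Since $\sigma(-\ell)=\sigma(\ell)-\ell$, we may change the sign of any $\ell_i$ at the expense of changing $\ell_0$, and we may combine neurons with $\ell_i=\pm\ell_j$. We therefore assume that
\[
\dist(i,j):=\min\big\{[\ell_i-\ell_j],\,[\ell_i+\ell_j]\big\}>0\qquad\forall\ i\neq j.
\]
An {\em $r$-cluster} is a set $A\subseteq\{1,\dots,m\}$ together with a representative $\ell_A\in\{\ell_i:i\in A\}$ such that
\[
[\ell_i-\ell_A]\leq mr\quad\text{and}\quad\dist(i,j)\geq r\qquad\forall\ i\in A,\ j\notin A.
\]
We associate to it the affine function $q_A=\sum_{i\in A}a_i\ell_i$.

\subsection{Merging neurons}

\begin{lemma}\label{lemma merge}
Let $I$ be a set of indices such that $[\ell_i-\ell_j]\leq1$ for $i,j\in I$ and $\dist(i,j)\geq r$ for $i\in I$, $j\notin I$. Then there is a partition $\mathcal A$ of $I$ into $r$-clusters such that
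\[
\sum_{i\in I}a_i\,\sigma(\ell_i)=\sum_{A\in\mathcal A}q_A\,1_{\{\ell_A>0\}}+\sum_ku_k .
\]
There are fewer than $|I|$ terms $u_k$, and each of them is a {\em wedge}
\begin{equation}\label{eq wedge}
u=q_A\,\big(1_{\{\ell_A>0\}}-1_{\{\ell'>0\}}\big),
\end{equation}
where $A\subseteq I$ is an $s$-cluster for some $0<s<r$ and $[\ell_A-\ell']\leq ms$.
\end{lemma}

\begin{proof}
On $I$ we have $\dist(i,j)=[\ell_i-\ell_j]$. Begin with the partition into singletons, for which the identity holds without wedges. Let $s$ be the smallest distance between elements of two different sets of the current partition, attained for $A$ and $A'$. If $s\geq r$ or only one set is left, stop. Otherwise replace $A$ and $A'$ by their union, with representative $\ell_{A'}$. The identity is preserved if we add the wedge \eqref{eq wedge} with $\ell'=\ell_{A'}$.

The values of $s$ do not decrease during the process. Hence $A\cup A'$ is connected by steps of length at most $s$ and has diameter at most $ms$, while $A$ has distance at least $s$ from all other indices. For the same reason, the final sets are $r$-clusters.
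\end{proof}

A wedge vanishes outside the set $\{|\ell_A|\leq|\ell_A-\ell'|\}$. The remaining terms can be imitated by two neurons each. Namely, for $\Lambda\geq[q_A]$ and $\tau>0$ we set
\begin{equation}\label{eq two neurons}
h_A=\frac\Lambda\tau\Big(\sigma\big(\ell_A+\tfrac\tau\Lambda\,q_A\big)-\sigma(\ell_A)\Big),\qquad\text{so that}\quad
\big|h_A-q_A1_{\{\ell_A>0\}}\big|\leq|q_A|\,1_{\{|\ell_A|\leq\tau|q_A|/\Lambda\}}.
\end{equation}
If $A=\{i\}$ is a singleton, we take $h_A=a_i\sigma(\ell_i)$ instead and note that $|a_i|=[q_A]\leq\Lambda$. In both cases, $h_A$ has at most $|A|$ neurons.

\subsection{The size of a cluster}
The following estimate is the core of the argument. It is important that the power of $r$ is exact, while all other losses are merely polynomial.

\begin{lemma}\label{lemma cluster}
There is an absolute constant $C_0$ with the following property. Let $N\geq\max\{m,d\}$ and let $U$ be a ball with center $x_0$, $|x_0|\leq N$, and radius $\eta\in[1/N,1]$. Assume that $A$ is an $r$-cluster with $r\leq N^{-C_0}$ and $|\ell_A(x_0)|\leq N^{-C_0}$. Then $|\nabla\ell_A|\geq1/(3N)$ and
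\[
q_A=\alpha\,\ell_A+q',\qquad r|\alpha|+[q']\leq N^C\,r^{-1/p}\,M_p\qquad\forall\ p\in[1,\infty],
\]
where $M_p$ is the $L^p$-norm of $g$ with respect to the uniform distribution on $U$.
\end{lemma}

\begin{proof}
{\bf Set-up.} From $1=[\ell_A]\leq(1+N)|\nabla\ell_A|+|\ell_A(x_0)|$ we obtain the bound on the gradient. Let $v=\nabla\ell_A/|\nabla\ell_A|$, let $\Gamma$ be the disk of radius $(1-\frac1{2d})\eta$ in the hyperplane $\{\ell_A=0\}$ around the projection of $x_0$, and put $T=9N^3r$. If $C_0$ is large, the cylinder $\{y+tv:y\in\Gamma,\ |t|\leq T\}$ is contained in $U$. It occupies a fraction at least $cr$ of the volume of $U$, so the average of $|g|$ over the cylinder is at most $Cr^{-1/p}M_p$. We equip $\Gamma$ with the uniform distribution. Its variance in every tangential direction is at least $c\eta^2/d$, whence
\begin{equation}\label{eq disk norm}
[q]\leq CN^3\,\|q\|_{L^2(\Gamma)}\qquad\text{for affine $q$ with }\partial_vq=0 .
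\end{equation}
For $i\in A$ and $y\in\Gamma$ we have $\partial_v\ell_i\geq1/(4N)$ and $|\ell_i(y)|\leq2N^2r$. Thus $t\mapsto\ell_i(y+tv)$ has a zero $t_i(y)$ with $|t_i(y)|\leq8N^3r$.

{\bf Separation along lines.} For $i\in A$ and $j\notin A$, consider
\[
\ell_{ij}=\ell_j-\frac{\partial_v\ell_j}{\partial_v\ell_i}\,\ell_i .
\]
Then $\partial_v\ell_{ij}=0$ and $\ell_{ij}(y)=\ell_j(y+t_i(y)v)$. Moreover $[\ell_{ij}]\geq r/2$, since the distance of the unit vector $\ell_j$ from the line $\R\ell_i$ is at least $\dist(i,j)/\sqrt2$. Set $s=cN^{-5}r$ with small $c$. By \eqref{eq disk norm}, (F1) and a union bound, there is a set $\Gamma_0\subseteq\Gamma$ of measure at least $3/4$ on which $|\ell_{ij}|>s$ for all such pairs. As $|\partial_v\ell_j|\leq1$, it follows that
\[
\ell_j(y+tv)\neq0\qquad\text{if }y\in\Gamma_0,\ j\notin A\text{ and }|t-t_i(y)|\leq s\text{ for some }i\in A .
\]

{\bf Test functions.} Fix $y\in\Gamma_0$. By mollifying an indicator function, we find a smooth function $\chi$ which equals one at the points $t_i(y)$, $i\in A$, is supported in their $s$-neighbourhood, and satisfies $|\chi'|\leq C/s$ and $|\chi''|\leq C/s^2$. For $|t_*|\leq r$, the function $\phi(t)=(t_*-t)\chi(t)$ is supported in $[-T,T]$, and $|\phi''|\leq N^C/r$. The second derivative of $t\mapsto g(y+tv)$ consists of point masses $a_i|\partial_v\ell_i|$ at the zeros of the $\ell_i$, and only those with $i\in A$ lie in the support of $\phi$. Therefore
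\[
\int_{-T}^Tg(y+tv)\,\phi''(t)\d t=\sum_{i\in A}a_i\,\partial_v\ell_i\,\big(t_*-t_i(y)\big)=q_A(y+t_*v).
\]
By Markov's inequality, there is a subset of $\Gamma_0$ of measure at least $1/2$ on which the left hand side is bounded in absolute value by $Q=N^Cr^{-1/p}M_p$ for all $|t_*|\leq r$.

{\bf Conclusion.} Write $q_A=\alpha\ell_A+q'$ with $\partial_vq'=0$. The choice $t_*=0$ shows that $|q'|\leq Q$ on half of $\Gamma$, so $[q']\leq CN^3Q$ by (F1) and \eqref{eq disk norm}. The choice $t_*=r$ then gives $|\alpha|\,r\,|\nabla\ell_A|\leq2Q$.
\end{proof}

\section{Structure of bounded networks}\label{section structure}

A neuron may be active only on a set of extremely small probability and still matter, provided that its weight is large. To treat all neurons alike, we look at each hyperplane in its own system of coordinates.

\subsection{Coordinates adapted to a half-space}
We first record that a log-concave measure is almost invariant under small contractions. If $\P$ is isotropic and log-concave on $\R^d$, then
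\begin{equation}\label{eq contraction}
\int\phi\big((1-\eta)x+\eta y\big)\,\P(\mathrm dx)\leq e^{C\eta d}\int\phi\d\P\qquad\forall\ \phi\geq0,\ |y|\leq\tfrac19,\ 0<\eta\leq\tfrac12.
\end{equation}
Indeed, (F3) gives $\rho(x)\leq e^{C\eta d}\rho(x)^{1-\eta}\rho(y)^\eta\leq e^{C\eta d}\rho((1-\eta)x+\eta y)$ for the density, and the change of variables costs $(1-\eta)^{-d}\leq e^{2\eta d}$.

\begin{lemma}\label{lemma coordinates}
Let $\P$ have a log-concave density on $\R^d$ and let $H$ be an open half-space with $\omega:=\P(H)\in(0,1/2]$. There are affine coordinates in which $H=\{x_1>0\}$ and the following hold for all $0<t\leq c_0$, where $c_0$ is an absolute constant.
\begin{enumerate}
\item If $[\ell-x_1]\leq c_0$ and $[q_1],[q_2]\leq1$, then
\[
\|\sigma(\ell)\|_2^2\leq C\omega,\qquad\int_{\{|\ell|\leq t|q_1|\}}\big(1+|q_1|+|q_2|\big)^4\d\P\leq C\omega t .
\]
\item If $[\ell]=1$, then $\P\big(H\triangle\{\ell>0\}\big)\geq c\,\omega\,[\ell-x_1]$.
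\item $\|q\|_2\leq C\,[q]/\omega$ for every affine function $q$.
\item For every $g\in L^2(\P)$ there is a ball of radius $c/d$ on which the mean of $g^2$ is at most $C\|g\|_2^2/(\omega t)$, and whose center has norm at most $C\sqrt d$ and distance at most $t$ from $\partial H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H^*\supseteq H$ be a parallel half-space of probability $2\omega$ (the whole space if $\omega=1/2$) and let $\P^*=\P(\,\cdot\,|H^*)$. Choose coordinates in which $H=\{x_1>0\}$ and $\P^*$ has identity covariance and mean $\bar x\in\R e_1$. Since zero is a median of $x_1$ under $\P^*$, we have $|\bar x|\leq1$.

{\bf Marginals.} Let $Y\ni e_1$ be a subspace of dimension at most four and let $\rho$ be the density of the projection of $\P/(2\omega)$ onto $Y$. On $Y\cap H^*$ this is a marginal of $\P^*$, so $\rho\leq Ce^{-c|x|}$ there by (F2). For small $c_1$, the convex set $\{x\in Y\cap H^*:\rho\geq c_1\}$ thus lies in a ball of radius $C$ and has mass at least $1/4$, hence volume at least $c$, on either side of $\{x_1=0\}$. It contains a ball of some absolute radius $c_2$ on either side. By convexity, it contains a ball of radius $c_2$ around a point $x^*$ with $x^*_1=0$ and $|x^*|\leq C$.

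If $x\in Y\setminus H^*$ and $\lambda=c_2/(2|x_1|)$, then $\lambda\leq1/2$ and $x'=(1-\lambda)x^*+\lambda x\in H^*$. Log-concavity gives $c_1\,\rho(x)^\lambda\leq\rho(x')\leq Ce^{-c\lambda|x|}$. We conclude that
\begin{equation}\label{eq envelope}
\rho(x)\leq C\exp\big(C\,\sigma(-x_1)-c|x|\big)\qquad\forall\ x\in Y .
\end{equation}

{\bf Claim 1.} Let $Y$ be spanned by $e_1$ and the gradients of $\ell,q_1,q_2$. On both domains of integration we have $\sigma(-x_1)\leq2c_0(1+|x|)$, so $\rho\leq Ce^{-c|x|}$ there by \eqref{eq envelope} if $c_0$ is small. This gives the first estimate. For the second one, note that $|\nabla\ell|\geq1/2$, so the set $\{|\ell|\leq t(1+|x|)\}$ meets the ball of radius $k\geq1$ in $Y$ in volume at most $Ctk^4$. Now sum over $k$.

{\bf Claim 2.} Let $Y$ be spanned by $e_1$ and $\nabla\ell$. By elementary geometry in dimension one or two, the signs of $\ell$ and $x_1$ differ on a part of the ball of radius $c_2$ around $x^*$ whose volume is at least $c\,[\ell-x_1]$. On this ball, $\rho\geq c_1$.

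{\bf Claim 3.} Chebyshev's inequality for $\P^*$ gives $\P(|q|\leq C[q])\geq\omega$. Apply (F1).

{\bf Claim 4.} Let $\eta=c/d$ and $\tilde x=(1-\eta)x+\eta\bar x$, and denote by $G(x)$ the mean of $g^2$ on the ball of radius $\eta/9$ around $\tilde x$. By \eqref{eq contraction} for the centered version of $\P^*$, we have $\int G\d\P^*\leq C\|g\|_2^2/\omega$. If $c$ and $c_0$ are small, the slab $\Sigma=\{x:|\tilde x_1|\leq t\}$ lies in $\{|x_1|<c_2\}$, so $\P^*(\Sigma)\geq ct$. The bounds for two-dimensional marginals give $\int_\Sigma|x|^2\d\P^*\leq Cdt$. By Markov's inequality for $\P^*(\,\cdot\,|\Sigma)$, some $x\in\Sigma$ satisfies both $|x|^2\leq Cd$ and $G(x)\leq C\|g\|_2^2/(\omega t)$.
\end{proof}

\subsection{The structure theorem}
We show that a network of bounded $L^2$-norm consists of neurons of polynomial size and of spikes which are concentrated near hyperplanes. The spikes need not be small in $L^2(\P)$.

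\begin{theorem}\label{theorem structure}
Let $\P$ be log-concave and let $g\in\F_m$ with $\|g\|_2\leq1$. Then $g=\ell_0+\sum_Ig_I$ almost everywhere, where $\ell_0$ is affine, $g_I$ is a sum of $m_I\geq1$ neurons, $\sum_Im_I\leq m$, and
\[
\|\ell_0\|_2\leq m^C,\qquad\|g_I\|_2\leq m^C,\qquad\P(g_I\neq0)\leq2m\,\omega_I
\]
for certain numbers $\omega_I\in(0,1/2]$. Moreover, there is an absolute constant $C_1$ such that for all $0<r\leq m^{-C_1}$ we can decompose $g_I=h_I+e_I+\sum_ku_k$, with at most $m$ terms $u_k$, in such a way that
\begin{enumerate}
\item $h_I$ is a sum of at most $m_I$ neurons $a\,\sigma(\ell)$, each of which satisfies
\[
\|a\,\sigma(\ell)\|_2\leq m^Cr^{-7},\qquad\|a\,\ell\|_2\leq m^C\,\omega_I^{-2}\,r^{-7},
\]
\item $\|e_I\|_2\leq m^Cr$ and $\P(g_I\neq h_I)\leq m^Cr$,
\item $\|u_k\|_2\leq m^C$, and $\|\lambda_ku_k\|_2\leq m^Cr$ for an affine function $\lambda_k$ of variance one.
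\end{enumerate}
\end{theorem}

\begin{proof}
{\bf Step 0.} The statement is affinely invariant and $g$ depends only on $m+1$ linear forms. Passing to their joint distribution, we may assume that $d\leq m+1$ and that $\P$ has a density. Neurons which are affine almost everywhere are absorbed into $\ell_0$, and neurons with the same hyperplane are combined.

{\bf Step 1.} We group the neurons. Let $H_i=\{\ell_i>0\}$ and
\[
\omega_i=\min\big\{\P(H_i),1-\P(H_i)\big\}>0,\qquad\Delta(i,j)=\min\big\{\P(H_i\triangle H_j),1-\P(H_i\triangle H_j)\big\}.
\]
Then $\Delta$ satisfies the triangle inequality and $|\omega_i-\omega_j|\leq\Delta(i,j)$. Set $N=Cm$ for a large constant $C$ and $\kappa=N^{-C_0-3}$. Join $i$ and $j$ if $\Delta(i,j)<\kappa\max\{\omega_i,\omega_j\}$, and let $I$ range over the connected components of this graph.

Fix $I$ and an index $i_0\in I$, with the sign of $\ell_{i_0}$ chosen such that $\P(H_{i_0})=\omega_{i_0}=:\omega=\omega_I$. We use the coordinates of Lemma \ref{lemma coordinates} for $H_{i_0}$ and normalize $[\ell_j]=1$ in these coordinates for all $j\geq1$. Since $(1-\kappa)^m\geq1/2$, we have $\omega/2\leq\omega_i\leq2\omega$ and $\Delta(i_0,i)\leq2m\kappa\omega$ for $i\in I$. Choose the sign of $\ell_i$ such that $\P(H_{i_0}\triangle H_i)=\Delta(i_0,i)$. By Lemma \ref{lemma coordinates}(2),
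\begin{equation}\label{eq close}
[\ell_i-x_1]\leq Cm\kappa\leq N\kappa\quad\text{and}\quad\P(H_i)\leq2\omega\qquad\forall\ i\in I.
\end{equation}
With these signs, we define $g_I=\sum_{i\in I}a_i\sigma(\ell_i)$. The bound on $\P(g_I\neq0)$ follows.

Let $i\in I$ and $j\notin I$. For either sign, $H_i\triangle\{\pm\ell_j>0\}\subseteq\{|\ell_i|\leq|\ell_i\mp\ell_j|\}$. If $\dist(i,j)\leq c_0$, Lemma \ref{lemma coordinates}(1) therefore gives $\kappa\omega/2\leq\Delta(i,j)\leq C\omega\dist(i,j)$. Thus $\dist(i,j)\geq c\kappa$ in any case. We choose $C_1$ such that $m^{-C_1}\leq\min\{c\kappa,\kappa\}$ and apply Lemma \ref{lemma merge} to $I$.

{\bf Step 2.} Take the ball of Lemma \ref{lemma coordinates}(4) with $t=N^{-C_0}/2$. Its radius is at least $1/N$ and its center satisfies $|x_0|\leq N$. By \eqref{eq close}, $|\ell_i(x_0)|\leq t+N\kappa(1+N)\leq N^{-C_0}$ for $i\in I$. Lemma \ref{lemma cluster} with $p=2$ shows that for every $s$-cluster $A\subseteq I$ with $s\leq r$,
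\begin{equation}\label{eq cluster bound}
q_A=\alpha\ell_A+q',\qquad s|\alpha|+[q']\leq Q_s:=m^C(\omega s)^{-1/2}.
\end{equation}

{\bf Step 3.} Consider a wedge $u$ as in \eqref{eq wedge} and put $q_1=(\ell_A-\ell')/(ms)$, $q_2=q'/Q_s$. The wedge vanishes outside $W=\{|\ell_A|\leq ms|q_1|\}$, and $|u|\leq Q_s(m|q_1|+|q_2|)$ on $W$. Lemma \ref{lemma coordinates}(1) with $t=ms$ yields
\[
\P(W)\leq Cms,\qquad\|u\|_2^2\leq m^CQ_s^2\,\omega s\leq m^C,\qquad\|\ell_Au\|_2\leq m^Cs.
\]
The same lemma with $q_1=1$ shows that the density of $\ell_A$ at zero is at most $C\omega$. Both signs of $\ell_A$ have probability at least $\omega/2$, so its standard deviation is at least $c$ by (F4). This proves (3).

{\bf Step 4.} For $A\in\mathcal A$, \eqref{eq cluster bound} gives $[q_A]\leq\Lambda:=m^C\omega^{-1/2}r^{-3/2}$. Define $h_A$ as in \eqref{eq two neurons} with $\tau=r^5$, and set
\[
h_I=\sum_{A\in\mathcal A}h_A,\qquad e_I=\sum_{A\in\mathcal A}\big(q_A1_{\{\ell_A>0\}}-h_A\big).
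\]
By Lemma \ref{lemma coordinates}(1), each summand of $e_I$ is non-zero with probability at most $C\tau$ and has norm at most $C\Lambda\sqrt{\omega\tau}\leq m^Cr$. Together with Step 3, this proves (2). The neurons of $h_I$ satisfy $|a|\leq\Lambda/\tau$ and $[\ell-x_1]\leq N\kappa+\tau\leq c_0$, so (1) follows from parts (1) and (3) of Lemma \ref{lemma coordinates}.

Finally, the decomposition for $r=m^{-C_1}$ shows that $\|g_I\|_2\leq m^C$, and then also $\|\ell_0\|_2\leq m^C$.
\end{proof}

\section{Inverse approximation theorems}\label{section inverse}

\subsection{Reduction of the weights}

\begin{theorem}\label{theorem rounding}
Let $\P$ be isotropic and log-concave and let $g\in\F_m$ with $\|g\|_2\leq1$. Then there exists $h\in\F_m$ with path-norm at most $(m/\delta)^C$ such that
\[
\P(g\neq h)\leq\delta\qquad\text{and}\qquad\|g-h\|_p\leq m^C\,\delta^{\frac1p-\frac12}\quad\forall\ p\in[1,2].
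\]
\end{theorem}

\begin{proof}
Apply Theorem \ref{theorem structure} with $r=\delta m^{-C}$ for large $C$ and set $h=\ell_0+\sum_{\omega_I\geq r}h_I$. Since $[\ell]=\|\ell\|_2$, the path-norm is at most $m^Cr^{-9}$. Each omitted $g_I$ is non-zero with probability at most $2mr$, so $\P(g\neq h)\leq\delta$ by (2). Furthermore, $g-h$ is a sum of at most $m(m+1)$ terms of norm at most $m^C$. The last estimate follows by H\"older's inequality.
\end{proof}

\begin{remark}
\end{remark}
\begin{remark}
Some assumption on $\P$ is needed. The uniform distribution on the four points $\pm t$, $\pm\sqrt{2-t^2}$ is isotropic, and for small $t$ the sign function agrees with an element of $\F_2$ on these points. Any function which does so has Lipschitz constant at least $1/t$.
\end{remark}

\subsection{Approximation in mean square}
Discarding the spikes is harmless in $L^p(\P)$ only for $p<2$, since they might be needed to cancel other large terms. To reach $p=2$, we smooth the whole network.

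\begin{theorem}[Inverse Approximation]\label{theorem main}
Let $\P$ be log-concave and $\|f\|_4\leq1$. Then
\[
D_B(f)\leq E_m(f)+\delta\qquad\text{for}\quad B=(m/\delta)^C.
\]
\end{theorem}

\begin{proof}
{\bf Reduction.} We claim that for every $g\in\F_m$ with $\|g\|_2\leq1$ there is a finite network $h$ such that
\begin{equation}\label{eq claim}
\|h\|_{\V(\P)}\leq(m/\delta)^C,\qquad\|h\|_2\leq\|g\|_2+C\delta,\qquad\|h-g\|_{4/3}\leq C\delta .
\end{equation}
This implies the theorem. Indeed, if $\|f-g\|_2\leq E_m(f)+\delta$, then $\|g\|_2\leq3$. After rescaling, \eqref{eq claim} and H\"older's inequality give
\[
\|f-h\|_2^2-\|f-g\|_2^2=\|h\|_2^2-\|g\|_2^2+2\langle f,g-h\rangle\leq C\delta,
\]
and it remains to replace $\delta$ by $c\delta^2$. The claim concerns only $g$ and is affinely invariant, so we may assume that $d\leq m+1$ and that $\P$ is isotropic.

{\bf Smoothing.} Let $y$ be uniformly distributed on the ball of radius $1/9$ and define
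\[
S\phi(x)=\E_y\,\phi\big((1-\eta)x+\eta y\big).
\]
By \eqref{eq contraction}, $S$ has norm at most $e^{C\eta d}$ on every $L^p(\P)$, $1\leq p<\infty$. Theorem \ref{theorem rounding} provides a function $g_1$ with Lipschitz constant $L\leq(m/\delta)^C$ and $\|g-g_1\|_{4/3}\leq\delta$. Clearly $\|Sg_1-g_1\|_2\leq L\eta(\sqrt d+1)$. We fix $\eta=(\delta/m)^C$ so small that $e^{C\eta d}\leq1+\delta$ and
\begin{equation}\label{eq smoothing}
\|Sg\|_2\leq\|g\|_2+\delta,\qquad\|Sg-g\|_{4/3}\leq4\delta.
\end{equation}

{\bf Removal of the spikes.} Apply Theorem \ref{theorem structure} and set $g_2=\ell_0+\sum_Ih_I$, where the sum now includes all $I$. Then $\|g_2\|_{\V(\P)}\leq m^Cr^{-7}$. Let $u,\lambda$ be as in part (3) of the theorem and split
\[
u=u'+u'',\qquad u'=u\,1_{\{|\lambda|\leq\sqrt r\}}.
\]
We have $\|u''\|_2\leq m^C\sqrt r$. Since $|\nabla\lambda|=1$, the function $y\mapsto\lambda((1-\eta)x+\eta y)$ has standard deviation at least $c\eta/\sqrt d$ for every $x$. By (F1) and the Cauchy--Schwarz inequality,
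\[
|Su'|^2\leq\frac{C\sqrt{dr}}\eta\;S(u^2)
\]
pointwise. Integrating and summing over all spikes and the terms $e_I$, we find that
\[
\|S(g-g_2)\|_2\leq m^C\,\eta^{-1/2}\,r^{1/4}\leq\delta
\]
if $r=(\delta/m)^C$ with sufficiently large $C$.

The function $Sg_2$ is an average of the networks $g_2((1-\eta)\cdot+\eta y)$, whose normalized Barron norms are at most $2\|g_2\|_{\V(\P)}$ by \eqref{eq contraction}. We choose $h$ as a finite convex combination of these networks with $\|h-Sg_2\|_2\leq\delta$. Now \eqref{eq claim} follows from \eqref{eq smoothing}.
\end{proof}

\begin{remark}
The normalization of the neurons allows large weights on neurons which are rarely active. Theorem \ref{theorem rounding} avoids these, but makes the error small only in $L^p(\P)$ for $p<2$. We do not claim that Theorem \ref{theorem main} holds with the usual path-norm.
\end{remark}

\subsection{Uniform approximation}
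In the uniform norm, the usual Barron norm suffices. Up to an absolute factor, it is the least $B$ such that the function is a uniform limit of networks with path-norm at most $B$.

\begin{theorem}\label{theorem uniform}
Let $K\subseteq\R^d$ be a compact convex set which contains the unit ball and is contained in the ball of radius $R$. Let $f$ be $1$-Lipschitz on $K$ with $f(0)=0$. For every $g\in\F_m$, there is a function $h$ with Barron norm at most $(mR/\delta)^C$ such that
\[
\|f-h\|_{L^\infty(K)}\leq\|f-g\|_{L^\infty(K)}+\delta .
\]
\end{theorem}

\begin{proof}
{\bf Smoothing.} We may assume that $\|f-g\|_{L^\infty(K)}\leq R$, since otherwise $h=0$ works. Thus $|g|\leq2R$ on $K$. Define $S$ as in the previous proof, but with $\eta=\delta/(4R)$ and with $y$ uniformly distributed on the ball of radius $1/2$ in the span of $w_0,\dots,w_m$. Then
\[
\|f-Sg\|_{L^\infty(K)}\leq\|f-g\|_{L^\infty(K)}+\delta/2 .
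\]
It remains to approximate $Sg$. Projecting $K$ onto the span of the weights, we may assume that $d\leq m+1$. The points $(1-\eta)x+\eta y$ with $x\in K$ and $|y|\leq1/2$ form a convex set $K'$ which contains the ball of radius $1/2$. The ball of radius $\eta/2$ around any point of $K'$ lies in $K$.

{\bf Grouping.} Normalize $g$ as in Section \ref{section clusters}, and put $N=8mR/\delta$ and $\kappa=N^{-C_0-3}$. Let $I$ be a connected component of the graph in which $i$ and $j$ are joined if $\dist(i,j)<\kappa$. Choosing signs along a spanning tree, we achieve that $[\ell_i-\ell_j]\leq m\kappa$ on $I$. If no $\ell_i$ with $i\in I$ has a zero in $K'$, then these neurons are affine on $K'$. Otherwise, let $x_0\in K'$ be such a zero. Then $|\ell_i(x_0)|\leq N^{-C_0}$ for all $i\in I$. For $r\leq\kappa$ we can apply Lemma \ref{lemma merge} to $I$, and Lemma \ref{lemma cluster} with $p=\infty$ to the ball of radius $\eta/2$ around $x_0$.

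{\bf Estimates.} On $K$, every wedge is supported in a slab $\{|\ell_A|\leq2N^2s\}$ with $s<r$ and is consequently bounded by $N^C$. For the final clusters, we use \eqref{eq two neurons} with $\Lambda=N^C/r$ and $\tau=r^2$. The error is bounded by $N^C/r$ and supported in $\{|\ell_A|\leq2Nr^2\}$. Since $|\nabla\ell_A|\geq1/(3N)$, (F1) shows that $S1_{\{|\ell_A|\leq t\}}\leq N^Ct$.

Let $g_1$ be the sum of all $h_A$ and of the affine function which agrees on $K'$ with the remaining terms of $g$. We have shown that $|S(g-g_1)|\leq N^Cr$ on $K$, which is at most $\delta/2$ for $r=N^{-C}$ with large $C$. The weights of the $h_A$ are then at most $N^C$. So are the coefficients of the affine term, because $|g_1|\leq N^C$ on $K'$. The function $h=Sg_1$ is an average of networks with path-norm at most $N^C$.
\end{proof}

\section{Positively one-homogeneous networks}\label{section homogeneous}

In this section, $\P$ is the standard Gaussian measure on $\R^d$, $d\geq2$. We denote by $E_m^0(f)$ the distance in $L^2(\P)$ from $f$ to the networks \eqref{eq network} in which all $b_i$ vanish, and by $D_B^0(f)$ the distance to the finite sums $\sum_ia_i\sigma_{w_i}$ with $|w_i|=1$ and $\sum_i|a_i|\leq B$. Here $\sigma_w(x)=\sigma(w^Tx)$. The analogue of \eqref{eq direct} holds for these quantities. As in \cite[Section 4.2]{ew}, a network without biases is the sum of a linear function and of
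\[
f_\mu=\int_{S^{d-1}}\sigma_w\,\mu(\mathrm dw)
\]
for an even signed measure $\mu$, which in our case has at most $2m$ atoms.

\subsection{Measures with few atoms}
Instead of estimating each cluster separately, we now estimate all clusters of one scale at once. We use randomly shifted grids at all scales, as in the approximation of transport distances \cite{it}, applied to a Gaussian projection, as in \cite{diim}. The link between random grids and kernels appears in \cite{rr}. The cells have to be smoothed in our setting, and their first moments have to be estimated as well as their masses.

\begin{lemma}\label{lemma sparse}
Let $\mu$ be an even signed measure on $S^{d-1}$ which is supported on a set $Z$ of at most $2m$ points. Assume that $\Phi\in C^2(S^{d-1})$ and its first two derivatives along great circles are bounded by $L$. Then
\[
\Big|\int\Phi\d\mu\Big|\leq C\,L\,\sqrt m\,\log^2(m)\,\|f_\mu\|_2 .
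\]
\end{lemma}

\begin{proof}
By scaling, we may assume that $L=1$ and $\|f_\mu\|_2\leq1$. Let $s$ be uniformly distributed on $[1,2]$ and let $\xi$ be an independent standard Gaussian vector.

{\bf Step 1.} We claim that
\begin{equation}\label{eq fourier}
\E\,\Big|\int e^{i\lambda s\,\xi^Tz}\,\mu(\mathrm dz)\Big|^2\leq C\,(1+\lambda)^3\qquad\forall\ \lambda\geq0.
\end{equation}
The numbers $M_k=\iint(z^Tz')^k\,\mu(\mathrm dz)\,\mu(\mathrm dz')$ are non-negative and vanish for odd $k$. The Hermite expansion gives $\|f_\mu\|_2^2=\sum_k\hat\sigma_k^2M_k$, where $\hat\sigma_0^2=1/(2\pi)$ and $\hat\sigma_k^2=((k-3)!!)^2/(2\pi\,k!)\geq ck^{-5/2}$ for even $k\geq2$. The left hand side of \eqref{eq fourier} equals
\[
\sum_kM_k\int_1^2p_k(\lambda^2s^2)\d s,\qquad p_k(u)=e^{-u}\frac{u^k}{k!}.
\]
The integral is at most $\min\{1,\lambda^{-2}\}$ because $p_k\leq1$ and $\int_0^\infty p_k=1$. For $k>32\lambda^2$ it is at most $2^{-k}$. In all cases it is bounded by $C(1+\lambda)^3(1+k)^{-5/2}$, which proves \eqref{eq fourier}.

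{\bf Step 2.} Let $n=\lceil C\log m\rceil$ and let $G$ be $s$ times an independent standard Gaussian $n\times d$ matrix. By a union bound, the events
\[
\Omega_0=\big\{|G(z-z')|_{\ell^\infty}\geq\tfrac12|z-z'|\ \ \forall z,z'\in Z\big\},\qquad\Omega_1=\big\{|\xi^T(z-z')|\leq\sqrt n\,|z-z'|\ \ \forall z,z'\in Z\big\}
\]
each have probability at least $1/2$. Let $\varphi_1$ be the convolution of $1_{[0,1]}$ with a mollifier supported in an interval of length $1/n$, and $\varphi(y)=\prod_{l=1}^n\varphi_1(y_l)$. The integer translates of $\varphi$ form a partition of unity on $\R^n$, and the support of $\varphi$ is a cube of volume at most $(1+1/n)^n\leq e$. The measure $\nu=(2\pi)^{-n}|\hat\varphi|^2$, where $\hat\varphi(\zeta)=\int\varphi(y)e^{-i\zeta^Ty}\d y$, has mass $\int\varphi^2\leq1$. Since $\int|\varphi_1'|^2\leq Cn$ and $\int|\varphi_1''|^2\leq Cn^3$, it satisfies $\int|\zeta|^4\d\nu\leq Cn^4$.

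With independent uniformly distributed shifts $\tau_j\in[0,1]^n$, define
\[
\varphi_{j,k}(z)=\varphi\big(2^jGz-\tau_j-k\big),\qquad j\geq0,\ k\in\Z^n.
\]
Fix $j$, put $r=2^{-j}$, and let $\chi$ range over the products $\varphi_{j,k}\,\varphi_{j+1,k'}$. Averaging over the shifts gives
\[
\E_\tau\sum_\chi\Big|\int\chi\,e^{i\lambda s\,\xi^Tz}\d\mu\Big|^2=\iint\Big|\int e^{i\left(G^T(\zeta+2\zeta')/r+\lambda s\xi\right)^Tz}\d\mu\Big|^2\,\nu(\mathrm d\zeta)\,\nu(\mathrm d\zeta').
\]
The frequency on the right is distributed like $\lambda's\xi$ with $\lambda'^2=|\zeta+2\zeta'|^2/r^2+\lambda^2$, so \eqref{eq fourier} applies. The expected number of $\chi$ which do not vanish identically on $Z$ is at most $2e^2m$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq cells}
\E\sum_\chi\Big|\int\chi\,e^{i\lambda s\,\xi^Tz}\d\mu\Big|\leq C\sqrt m\,\Big(\frac nr+|\lambda|\Big)^{3/2}\qquad\forall\ \lambda\in\R .
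\end{equation}

{\bf Step 3.} Assume that $\Omega_0$ occurs. Then $Z\cap\{\varphi_{j,k}\neq0\}$ has diameter at most $4r$. If this set is non-empty and $j\geq1$, let
\[
T_{j,k}(z)=\Phi(z')+\nabla\Phi(z')^T(z-z'),
\]
where $z'$ is its first element in a fixed enumeration of $Z$ and $\nabla$ is the tangential gradient. Otherwise let $T_{j,k}=0$. The functions $\Phi_j=\sum_k\varphi_{j,k}T_{j,k}$ satisfy $\Phi_0=0$ and converge to $\Phi$ on $Z$. Moreover,
\[
\Phi_{j+1}-\Phi_j=\sum_{k,k'}\varphi_{j,k}\,\varphi_{j+1,k'}\,\big(T_{j+1,k'}-T_{j,k}\big).
\]
For each product $\chi$ which does not vanish on $Z$, let $z_\chi$ be the first point of $Z$ with $\chi(z_\chi)\neq0$. By Taylor's theorem, the corresponding affine function $T_{j+1,k'}-T_{j,k}$ has size at most $Cr^2$ at $z_\chi$ and gradient at most $Cr$. Thus
\begin{equation}\label{eq telescope}
\Big|\int(\Phi_{j+1}-\Phi_j)\d\mu\Big|\leq C\sum_\chi\Big(r^2\,\Big|\int\chi\d\mu\Big|+r\,|v_\chi|\Big),\qquad v_\chi=\int\chi(z)\,(z-z_\chi)\,\mu(\mathrm dz).
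\end{equation}

{\bf Step 4.} Fix a smooth $2\pi$-periodic function $\beta(t)=\sum_l\beta_le^{ilt}$ with $\beta(t)=t$ on $[-1,1]$, and put $\rho=8\sqrt n\,r$. On $\Omega_0\cap\Omega_1$, we have $s\,\xi^T(z-z_\chi)=\rho\,\beta\big(s\,\xi^T(z-z_\chi)/\rho\big)$ whenever $z\in Z$ and $\chi(z)\neq0$. The vector $v_\chi$ does not depend on $\xi$, so (F1) gives
\[
|v_\chi|\leq C\,\E_\xi\big[1_{\Omega_1}|\xi^Tv_\chi|\big]\leq C\rho\sum_l|\beta_l|\;\E_\xi\Big|\int\chi\,e^{ils\,\xi^Tz/\rho}\d\mu\Big|
\]
on $\Omega_0$. We insert this into \eqref{eq telescope} and use \eqref{eq cells} together with $\sum_l(1+|l|)^{3/2}|\beta_l|\leq C$. The result is
\[
\E\Big[1_{\Omega_0}\Big|\int(\Phi_{j+1}-\Phi_j)\d\mu\Big|\Big]\leq C\sqrt n\,r^2\,\sqrt m\,\Big(\frac nr\Big)^{3/2}=C\,n^2\sqrt m\;2^{-j/2}.
\]
The lemma follows by summation over $j$, since $\Omega_0$ has probability at least $1/2$.
\end{proof}

\subsection{The sharp exponent}

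\begin{theorem}\label{theorem homogeneous}
Let $f$ be positively one-homogeneous with $\|f\|_2\leq1$ and $\|\nabla f\|_2\leq1$. Then
\[
D^0_B(f)\leq E^0_m(f)+\delta\qquad\text{for}\quad B=C\,\sqrt m\;\delta^{-5}\log^4(m/\delta).
\]
\end{theorem}

\begin{proof}
{\bf Duality.} We work in the Hilbert space of positively one-homogeneous functions in $L^2(\P)$, which we identify with their restrictions to the sphere. By the separation theorem,
\[
D_B^0(f)=\sup_{\|\psi\|_2\leq1}\Big(\langle\psi,f\rangle-B\,\sup_{|w|=1}|\langle\psi,\sigma_w\rangle|\Big).
\]
It therefore suffices to bound $\langle\psi,f\rangle$ if $\|\psi\|_2\leq1$ and $|\langle\psi,\sigma_w\rangle|\leq1/B$ for all unit vectors $w$.

Let $S=\exp(\delta^2\Delta_{S^{d-1}}/d)$. This operator multiplies spherical harmonics of degree $k$ by $e^{-\delta^2\lambda_k}$, where $\lambda_k=k(k+d-2)/d\geq k/2$. The components $f_k$ of $f$ satisfy $\sum_k\lambda_k\|f_k\|_2^2\leq\|\nabla f\|_2^2$, so $\|f-Sf\|_2\leq\delta$. Choose a network $g=v^Tx+f_\mu$ of width $m$ with $\|f-g\|_2\leq E^0_m(f)+\delta$. By parity, $|v|$ and $\|f_\mu\|_2$ are at most $\|g\|_2\leq3$, and we have
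\begin{equation}\label{eq dual bound}
\langle\psi,f\rangle\leq E_m^0(f)+2\delta+\langle\psi,Sg\rangle .
\end{equation}

{\bf Regularity in the weights.} By the Funk--Hecke formula, the function $\Phi(w)=\langle\psi,S\sigma_w\rangle$ is obtained by applying $S$ to $w\mapsto\langle\psi,\sigma_w\rangle$. Hence $|\Phi|\leq1/B$ by the maximum principle. Furthermore
\[
\Phi(w)=\sum_ke^{-\delta^2\lambda_k}\langle\psi_k,\sigma_w\rangle,
\]
where $\langle\psi_k,\sigma_w\rangle$ is bounded by one and restricts to a trigonometric polynomial of degree at most $k$ on each great circle. For $K=\lceil C\delta^{-2}\log(B/\delta)\rceil$ we have $\sum_{k>K}k^2e^{-\delta^2k/2}\leq1/B$. We apply Bernstein's inequality to the sum of the terms with $k\leq K$, which is bounded by $2/B$, and to each of the other terms. This shows that $\Phi$ satisfies the assumptions of Lemma \ref{lemma sparse} with $L=3K^2/B$. Thus
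\[
\langle\psi,Sg\rangle\leq\frac{2|v|}B+\Big|\int\Phi\d\mu\Big|\leq\frac{C\sqrt m\,\log^2(m)\,\log^2(B/\delta)}{\delta^4B}\leq\delta
\]
for the given $B$. We conclude by \eqref{eq dual bound}, after replacing $\delta$ by $\delta/3$.
\end{proof}

Let $m(\eps)\geq2$ and $B(\eps)$ be the least width and the least norm for which $E^0_m(f)\leq\eps$ and $D^0_B(f)\leq\eps$, respectively. Together with the direct estimate, the theorem says that for $0<\eps<1$,
\[
m(2\eps)\leq2+\eps^{-2}B(\eps)^2,\qquad B(2\eps)^2\leq C\,\eps^{-10}\,m(\eps)\,\log^8\big(m(\eps)/\eps\big).
\]

\begin{example}
The factor $\sqrt m$ cannot be improved. For even $m\leq d$, let
\[
f(x)=\frac1{\sqrt m}\sum_{i=1}^m(-1)^i|x_i|,\qquad\psi(x)=\frac1{\sqrt{2m}}\sum_{i=1}^m(-1)^i(x_i^2-1).
\]
Then $f$ is admissible, $E^0_m(f)=0$ and $\|\psi\|_2=1$. We compute that $\langle\psi,f\rangle=1/\sqrt\pi$ and $|\langle\psi,\sigma_w\rangle|\leq1/(2\sqrt{\pi m})$ for $|w|=1$. Hence $D_B^0(f)\geq1/4$ for $B\leq\sqrt m$.
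\end{example}

\section{Applications}\label{section applications}

\subsection{Single neurons and the curse of dimensionality}
For $\psi\in L^2(\P)$, denote by
\[
\theta(\psi)=\sup_{\ell\,:\,\|\sigma(\ell)\|_2>0}\frac{|\langle\psi,\sigma(\ell)\rangle|}{\|\sigma(\ell)\|_2}
\]
the largest correlation with a single neuron. Lower bounds in terms of this quantity, like the discriminator lemma for threshold circuits \cite{hmpst}, usually require bounded weights. Likewise, the guarantees for greedy training in \cite{bcdd} compare with networks of bounded norm. Both restrictions can be removed.

\begin{corollary}\label{corollary greedy}
Let $\P$ be log-concave and $\|f\|_4\leq1$.
\begin{enumerate}
\item For every $\psi$ with $\|\psi\|_2=1$, we have $E_m(f)\geq\langle\psi,f\rangle-(m/\delta)^C\,\theta(\psi)-\delta$.
\item Let $f_0=0$. Given $f_n$, select a neuron which attains at least half of the supremum $\theta(f-f_n)$, and let $f_{n+1}$ be the orthogonal projection of $f$ onto the span of the selected neurons. Then
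\[
\|f-f_n\|_2\leq E_m(f)+\delta\qquad\forall\ n\geq(m/\delta)^C .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The first statement follows from Theorem \ref{theorem main} and the inequality $D_B(f)\geq\langle\psi,f\rangle-B\,\theta(\psi)$. Assume that $\|f-f_n\|_2>E_m(f)+\delta$ and let $\psi$ be the normalized residual, so that $\langle\psi,f\rangle=\|f-f_n\|_2$. The first statement for $\delta/2$ gives $\theta(\psi)\geq(\delta/m)^C$. The next step reduces the squared error by at least $\delta^2\theta(\psi)^2/4$, and the initial error is at most one.
\end{proof}

We make no claim about the cost of selecting the neurons, which is a hard problem in itself \cite{bach}. Combining \eqref{eq direct}, Theorem \ref{theorem main} and Corollary \ref{corollary greedy}, we obtain a description of the targets for which two-layer networks avoid the curse of dimensionality.

\begin{corollary}
Let $\P_d$ be log-concave measures on $\R^d$ and let $\|f_d\|_{L^4(\P_d)}\leq1$. The following are equivalent.
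\begin{enumerate}
\item For all $d$ and $\eps>0$, $E_m(f_d)\leq\eps$ for a width $m$ which is polynomial in $d$ and $1/\eps$.
\item For all $d$ and $\eps>0$, $D_B(f_d)\leq\eps$ for a norm $B$ which is polynomial in $d$ and $1/\eps$.
\item The greedy algorithm reaches accuracy $\eps$ in a number of steps which is polynomial in $d$ and $1/\eps$.
\end{enumerate}
\end{corollary}

\subsection{Examples}
Let $\P$ be a standard Gaussian measure. Assume that $\psi$ is a polynomial of degree $n$ which is orthogonal to all polynomials of lower degree, and let $\psi^{top}$ be its homogeneous part of degree $n$. For $|w|=1$, the inner product of $\psi$ with the $n$-th normalized Hermite polynomial of $w^Tx$ is $\sqrt{n!}\,\psi^{top}(w)$ by integration by parts, and $\psi$ is orthogonal to all other Hermite polynomials of $w^Tx$. Therefore
\begin{equation}\label{eq chaos}
\theta(\psi)\leq\sqrt{n!}\,\max_{|w|=1}|\psi^{top}(w)| .
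\end{equation}

\begin{example}
The distance function $f_d(x)=\big||x|-\sqrt d\big|$ is excluded from Barron space by the structure theorem of \cite{ew}. We show that it also suffers from the curse of dimensionality, whatever the weights. For earlier results on radial targets, see \cite{es,ses}.

Let $T=(|x|^2-d)/\sqrt{2d}$ and let $\psi$ be the $k$-th orthonormal polynomial in $T$ for a fixed even $k$. By rotational averaging, $\psi$ is orthogonal to all polynomials in $x$ of degree less than $2k$. As $d\to\infty$, the moments of $T$ converge to those of a standard Gaussian, so the coefficients of $\psi$ as a polynomial in $T$ converge to those of the normalized Hermite polynomial. Thus $\theta(\psi)\leq C_k\,d^{-k/2}$ by \eqref{eq chaos}. Since $f_d=|T|\sqrt{2d}/(|x|+\sqrt d)\leq\sqrt2\,|T|$, the norms $\|f_d\|_4$ are bounded, and $\langle\psi,f_d\rangle$ converges to the $k$-th Hermite coefficient of $|t|/\sqrt2$, which is not zero. By Corollary \ref{corollary greedy}, there is $\eps_k>0$ such that accuracy $\eps_k$ requires at least $d^{ck}$ neurons for large $d$. No polynomial in $d$ and $1/\eps$ bounds the width.
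\end{example}

\begin{example}
Let $d=n^2$ and $f(X)=\det(X)/\sqrt{n!}$ for $X\in\R^{n\times n}$. Since $\det(X)^2$ is distributed like a product of independent $\chi^2$-variables with $1,\dots,n$ degrees of freedom, we have $\|f\|_2=1$ and $\|f\|_4^4=(n+1)(n+2)/2$. A matrix of unit Frobenius norm has determinant at most $n^{-n/2}$, so $\theta(f)\leq n^{-n/2}$ by \eqref{eq chaos}. We apply Corollary \ref{corollary greedy} to $f/\|f\|_4$ with $\psi=f$ and $\delta=1/(4\|f\|_4)$. For large $n$, we find that
\[
E_m(f)\leq\tfrac12\qquad\Rightarrow\qquad m\geq n^{cn}.
\]
Every two-layer ReLU network which approximates the determinant to constant accuracy has superexponential width. For comparison, the classical method of partial derivatives \cite{nw}, which is also insensitive to the size of the weights, cannot give more than $4^n$, because the partial derivatives of the determinant are its minors up to sign.
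\end{example}

\end{document}
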